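\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem*{conj}{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Pair Correlation Factor and Spurious Maxima\\ of Overlapping Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Srebro asked whether the infinite-sample likelihood of a Gaussian mixture with fixed weights can have a local maximum that is not global. It can when the components are far apart. We settle the opposite regime, where the means are close compared with the noise.\\

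Spurious maxima are absent throughout this regime if and only if the weights are equal and either the dimension is one or there are two components. On the line, an interval of length $1/4$ containing the true means contains no spurious maximum, however many components there are.\\

Treating the means as roots of a polynomial, following Aryan's work on the \emph{Pair Correlation Factor} (PCF), we also show that every local maximum of the sample likelihood in this interval has error of order $1/(\sqrt n\cdot\mathrm{PCF})$.
\end{abstract}

\section{Introduction}
Gaussian mixtures are usually fitted by climbing their likelihood. Write $\phi$ for the standard Gaussian density on $\R^d$, and fix positive weights $\omega_1,\dots,\omega_k$ with sum $1$. A list of means $\mu=(\mu_1,\dots,\mu_k)$ defines the density
\begin{equation}
\Gamma_\mu(x)=\sum_{i=1}^k\omega_i\,\phi(x-\mu_i).
\end{equation}
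The weights are known and are never updated. For example, $k$ equally bright light sources seen through a Gaussian blur produce such a mixture with $\omega_i=1/k$, and only their positions are unknown.\\

Suppose the data come from $\Gamma_\theta$. As the sample grows, the average log-likelihood tends to
\begin{equation}
L(\mu)=\int\Gamma_\theta(x)\log\Gamma_\mu(x)\,dx .
\end{equation}
Its global maxima are the points with $\Gamma_\mu=\Gamma_\theta$. A climbing method can stop at any local maximum, so we would like to know when there are no others.

\begin{defn}
A local maximum $\mu$ of $L$ is \emph{spurious} if $\Gamma_\mu\ne\Gamma_\theta$.
\end{defn}

\subsection{Main Contribution}
Our subject is the regime of low signal-to-noise ratio (SNR), in which the components overlap heavily.

\begin{defn}
The model with dimension $d$ and weights $\omega$ is \emph{benign at low SNR} if there is an $\eta>0$ such that $L$ has no spurious local maximum whenever $\max_{i,j}|\theta_i-\theta_j|\le\eta$.
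\end{defn}

We give a complete answer to the question: \emph{which models are benign at low SNR?}\\

Our finite-sample bounds build on a paper of Aryan \cite{Ar} on a different problem, the sample complexity of the method of moments. For equal weights on the line, that paper encodes the means as the roots of $P_\theta(z)=\prod_i(z-\theta_i)$. It obtains the coefficients from Newton's identities, and it measures the sensitivity of a root by the Pair Correlation Factor
\begin{equation}
\label{pcf}
\cP(\theta_m)=|P_\theta'(\theta_m)|=\prod_{j\ne m}|\theta_m-\theta_j| .
\end{equation}
Similar products appear in both directions of our classification. To rule out spurious maxima, we move roots in such a way that small factors of the form \eqref{pcf} cancel. To construct spurious maxima in the plane, we lift the means off a line to heights proportional to $1/P_\theta'(\theta_m)$.\\

\textbf{Outline of the Paper.} We recall the history in \S1.2 and state the main theorems in \S1.3. Section 2 compares them with earlier results, states the finite-sample theorem, and sketches the proofs. Sections 3 to 5 treat equal weights on the line, Section 6 treats samples, and Section 7 contains the counterexamples.

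\subsection{Historical Background}
In 2007 Srebro \cite{Sr} asked whether $L$ can have spurious local maxima when the weights are equal. For $k=2$ it cannot, by the work of Xu, Hsu and Maleki \cite{XHM} and of Daskalakis, Tzamos and Zampetakis \cite{DTZ}. For $k\ge3$ it can: Jin, Zhang, Balakrishnan, Wainwright and Jordan \cite{Jin} gave counterexamples, the simplest of which has three widely separated means on a line. Chen, Song, Xi and Zhang \cite{CSXZ} later described the structure of all local maxima under a separation hypothesis.\\

These examples depend on large distances, and they leave the overlapping case open. Katsevich and Bandeira \cite{KB} took up that case. They expanded $L$ as the noise grows and showed that maximizing it reduces, order by order, to a sequence of moment-matching problems. For mixtures on the line they classified the critical points of these problems. The sets on which the first few moments are fixed had been studied earlier by Arnold \cite{Arn} and Kostov \cite{Ko}.\\

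An expansion of this kind does not decide whether a model is benign. The moment equations degenerate where means collide, so one needs an argument that is uniform over all patterns of clustering.

\subsection{Equal weights and the shape of the likelihood}
Our first theorem is the classification.

\begin{theorem}
\label{class}
Let $d\ge1$ and $k\ge2$. The model is benign at low SNR if and only if $\omega_1=\dots=\omega_k$ and either $d=1$ or $k=2$.
\end{theorem}

The main work is the positive statement on the line. We prove it with constants that do not depend on $k$.

\begin{theorem}
\label{line}
Let $d=1$ and $\omega_i=1/k$, with $k$ arbitrary.
\begin{enumerate}
\item[(a)] Let $J$ be a closed interval of length at most $1/4$ that contains $\theta_1,\dots,\theta_k$. Every local maximum of the restriction of $L$ to $J^k$ is a permutation of $\theta$.
\item[(b)] There is an absolute constant $c_0>0$ with the following property. Suppose $\sum_i(\theta_i-\bar\theta)^2\le c_0$, where $\bar\theta$ is the average of the $\theta_i$. Let $\mu\in\R^k$ be a critical point of $L$ that is not a permutation of $\theta$. Then two coordinates of $\mu$ coincide, and the Hessian of $L$ at $\mu$ has a positive eigenvalue.
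\end{enumerate}
\end{theorem}

\begin{Rem}
There is no assumption of separation or genericity. The true means may cluster at many scales, or coincide. In (a), maxima on the boundary of $J^k$ are included.
\end{Rem}

\begin{Rem}
By the example of \cite{Jin}, part (a) fails if $1/4$ is replaced by a large enough number. So the longest interval that works for all $k$ has length comparable to the standard deviation of one component.
\end{Rem}

\section{How These Results Go Beyond Earlier Work}

To our knowledge, spurious maxima of $L$ had been excluded for $k\ge3$ only when the true distribution is a single Gaussian \cite{CSXZ,XFD}. Theorem \ref{line} covers every configuration of $k$ means in a neighborhood of that case.\\

On the negative side, it was known that unequal fixed weights can create spurious maxima for two components \cite{XHM2}. Theorem \ref{class} shows that every unequal choice of weights does so, at arbitrarily low SNR. It also shows that Srebro's question has counterexamples in the plane, for every $k\ge3$, in which all the means are as close together as we like.

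\subsection{Finite samples}
Aryan \cite{Ar} estimates $\theta_m$ from moments with error of order $1/(\sqrt n\,\cP(\theta_m))$. Hundrieser, Manole, Litskevich and Munk \cite{HMLM} obtain related rates, which also involve products of gaps. They identify $n^{-1/(2k)}$ as the worst-case rate, and their likelihood estimator is the global maximizer. We show that any local maximizer has these rates. Write
\[
\chi^2=\int\frac{(\Gamma_\theta-\Gamma_\mu)^2}{\Gamma_\mu}.
\]

\begin{theorem}
\label{sample}
In the setting of Theorem \ref{line}(a), draw $n$ independent samples from $\Gamma_\theta$. Let $0<\delta<1$ and $\epsilon=1/(\delta\sqrt n)$. With probability at least $1-\delta$, every local maximum $\mu$ of the sample log-likelihood on $J^k$ satisfies $\chi^2\le\min\{C\epsilon,\,C_k\epsilon^2\}$ and
\begin{equation}
\label{rate}
\min_i|\mu_i-\theta_m|\le C_k\min\Big\{\frac{\epsilon}{\cP(\theta_m)},\ \epsilon^{1/k}\Big\}\qquad(1\le m\le k).
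\end{equation}
Here $C$ is absolute and $C_k$ depends only on $k$.
\end{theorem}

\subsection{Other ways around spurious maxima}
Several recent papers change the optimization problem. Some fit more components than the truth has and study separated means \cite{ZXFD,ZZXFD}. Mena \cite{Me} replaces the likelihood by an entropic transport loss. Here the objective and the number of components are those of Srebro's question.\\

Closer in spirit is the work of Fan, Sun, Wang and Wu \cite{FSWW} on mixtures whose means form one orbit of a finite group. At high noise they find benign landscapes for some groups, including the symmetric group, and spurious maxima for others. In Section 7 we use the separation of scales between successive moments that underlies \cite{FSWW} and \cite{KB}.

\subsection{A Conjecture for the Unrestricted Likelihood}
Theorem \ref{line}(a) allows a spread of constant size but confines the fitted means to $J$. Part (b) frees the fitted means, but for typical configurations it needs a spread of order $k^{-1/2}$. This is enough for Theorem \ref{class}. We expect, but have not proved, that the two advantages can be combined.

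\begin{conj}
For equal weights on the line, the number $\eta$ in Definition 2 can be chosen independently of $k$.
\end{conj}

\subsection{Proof Overview}
To a candidate $\mu$ we attach two functions on the line. The \emph{force} $g(t)$ is the pull that the likelihood exerts on a mean placed at $t$. The \emph{flow} $N(t)$ counts the means that must cross $t$ on their way to the true positions. They satisfy $\int gN=\chi^2$.\\

At a local maximum, every interval on which $gN>0$ has a zero of $g$ at one end. We slide that zero to the other end. The result is a function $\tilde g$ with $\tilde gN\le0$ everywhere. The coefficients of this operation have pair correlation factors in their denominators. However, the old and new zeros interlace, and this forces the coefficients to be nonnegative with sum at most the length of $J$. Hence $\tilde g$ is close to $g$, and $\int\tilde gN\ge\chi^2/3$. Therefore $\chi=0$.\\

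For the counterexamples, we find a second configuration that shares many moments with the truth and is isolated among the configurations that do. At a small scale, the likelihood then has a local maximum near it.

\section{Force, Flow and Stable Points}
In Sections 3 to 6 we take $d=1$ and $\omega_i=1/k$. The likelihood is then symmetric in the means, so we list both $\theta$ and $\mu$ in nondecreasing order. The letter $C$ denotes absolute constants, and $C_k$ denotes constants that depend on $k$.\\

Let $Q$ be either the distribution $\Gamma_\theta$ or the empirical distribution of a sample. Put
\[
L_Q(\mu)=\int\log\Gamma_\mu\,dQ,\qquad g_Q(t)=\frac{d}{dt}\int\frac{\phi(x-t)}{\Gamma_\mu(x)}\,dQ(x).
\]
The function $g_Q$ is entire and real on the real axis. We write $g$ for $g_Q$ when $Q=\Gamma_\theta$. Differentiation under the integral gives
\begin{equation}
\label{deriv}
\partial_iL_Q=\tfrac1k\,g_Q(\mu_i),\qquad(\partial_i-\partial_j)^2L_Q=\tfrac2k\,g_Q'(\mu_i)\quad\text{if }\mu_i=\mu_j,\ i\ne j.
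\end{equation}

Call $i$ a \emph{right-mover} if $\mu_i<\theta_i$ and a \emph{left-mover} if $\mu_i>\theta_i$. Let $U_+$ be the union of the open intervals $(\mu_i,\theta_i)$ over right-movers. Let $U_-$ be the union of the intervals $(\theta_j,\mu_j)$ over left-movers. These two sets are disjoint: if $i<j$ then $\theta_i\le\theta_j$, and if $j<i$ then $\mu_j\le\mu_i$. Define
\[
N=\frac1k\sum_{\text{right-movers}}\mathbf 1_{(\mu_i,\theta_i)}-\frac1k\sum_{\text{left-movers}}\mathbf 1_{(\theta_j,\mu_j)} .
\]
Then $N>0$ on $U_+$, $N<0$ on $U_-$, and $N=0$ elsewhere. For smooth $T$,
\begin{equation}
\label{flow}
\int T'N=\frac1k\sum_{i=1}^k\big(T(\theta_i)-T(\mu_i)\big).
\end{equation}
This is where equal weights matter: they allow us to match the means in sorted order.

\begin{defn}
The point $\mu$ is \emph{stable for $Q$} if
\begin{enumerate}
\item[(i)] $g_Q(\mu_i)\le0$ for every right-mover $i$, and $g_Q(\mu_j)\ge0$ for every left-mover $j$;
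\item[(ii)] $g_Q'(\mu_i)\le0$ whenever a right-mover $i$ and a left-mover $j$ have $\mu_i=\mu_j$.
\end{enumerate}
\end{defn}

Suppose $\theta\in J^k$. Moving a mean in $J$ toward its true position keeps it in $J$. Hence, by \eqref{deriv}, every local maximum of $L_Q$ on $J^k$ is stable for $Q$.

\section{Sliding the Roots}
In this section $\theta,\mu\in J^k$ and the length of $J$ is at most $1/4$. For an entire function $\psi$ and $a\in J$, let
\[
D_a\psi(z)=\frac{\psi(z)-\psi(a)}{z-a}.
\]

\begin{defn}
A \emph{slide} is an operator
\[
\cR=\Big(1-\sum_i\alpha_iD_{a_i}\Big)\Big(1+\sum_j\beta_jD_{b_j}\Big),
\]
where the sums are finite, $a_i,b_j\in J$, $\alpha_i,\beta_j\ge0$, and $\sum\alpha_i+\sum\beta_j\le1/4$.
\end{defn}

\begin{lemma}
\label{flip}
If $\mu$ is stable for $Q$, there is a slide $\cR$ with $\int(\cR g_Q)N\le0$.
\end{lemma}

\begin{proof}
We may assume $g_Q\not\equiv0$. Then $g_Q$ has finitely many zeros in $J$, so the disjoint open sets
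\[
E_+=U_+\cap\{g_Q>0\},\qquad E_-=U_-\cap\{g_Q<0\}
\]
have finitely many components. Call these $(a_i,a_i')$ and $(b_j',b_j)$ respectively. Note that $g_QN>0$ exactly on $E_+\cup E_-$.\\

We claim that $g_Q(a_i)=0$. Continuity gives $g_Q(a_i)\ge0$. If $a_i\in U_+$, then $g_Q(a_i)\le0$ because $a_i\notin E_+$. If $a_i\notin U_+$, then $a_i$ is the left end of a component of $U_+$. It is then the position of a right-mover, and (i) gives $g_Q(a_i)\le0$. In the same way $g_Q(b_j)=0$.\\

Suppose next that $a_i=b_j$. This point is in the closure of both $U_+$ and $U_-$, so it lies in neither. Thus a right-mover and a left-mover both sit there, and (ii) gives $g_Q'(a_i)\le0$. Since $g_Q>0$ just to the right of $a_i$, we get $g_Q'(a_i)=0$. The zero is therefore at least double.\\

Now put
\[
R_+(z)=\prod_i\frac{z-a_i'}{z-a_i}=1-\sum_i\frac{\alpha_i}{z-a_i},\qquad
R_-(z)=\prod_j\frac{z-b_j'}{z-b_j}=1+\sum_j\frac{\beta_j}{z-b_j}.
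\]
Taking residues,
\begin{equation}
\label{resid}
\alpha_i=(a_i'-a_i)\prod_{l\ne i}\frac{a_i-a_l'}{a_i-a_l}.
\end{equation}
Every factor is nonnegative, because $a_i\notin(a_l,a_l')$. Comparing coefficients of $1/z$ at infinity gives $\sum\alpha_i=|E_+|$. Likewise $\beta_j\ge0$ and $\sum\beta_j=|E_-|$. So these numbers define a slide $\cR$.\\

Since $g_Q(b_j)=0$, we have $(1+\sum\beta_jD_{b_j})g_Q=R_-g_Q$. This entire function vanishes at every $a_i$; when $a_i=b_j$, this uses the double zero. Hence $\cR g_Q=R_+R_-g_Q$. Apart from finitely many real points, $R_+R_-$ is negative on $E_+\cup E_-$ and positive elsewhere. Therefore $(\cR g_Q)N\le0$ almost everywhere.
\end{proof}

\begin{Rem}
Up to sign, the denominator in \eqref{resid} is the PCF of the points $a_l$, and it may be arbitrarily small. The numerator compensates because the $a_l'$ interlace with the $a_l$. The positivity of such residues is classical; see \cite{Ke}.
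\end{Rem}

The next lemma says that no slide can change the sign of $\int gN$. It does not assume stability.

\begin{lemma}
\label{coercive}
Every slide $\cR$ satisfies $\int(\cR g)N\ge\chi^2/3$.
\end{lemma}

\begin{proof}
For $b\in J$ and an entire function $\psi(z)=\sum_jc_j(z-b)^j$ with real coefficients, put
\[
\|\psi\|_b^2=\sum_{j\ge0}\frac{j!}{j+1}\,c_j^2=\sum_{j\ge0}\frac{\psi^{(j)}(b)^2}{(j+1)!},\qquad
\|\psi\|^2=\frac1k\sum_{i=1}^k\|\psi\|_{\mu_i}^2 .
\]
By Cauchy--Schwarz, for complex $z$,
\begin{equation}
\label{point}
|\psi(z)|^2\le(1+|z-b|^2)\,e^{|z-b|^2}\,\|\psi\|_b^2 .
\end{equation}
In particular $\sup_J|\psi|^2\le1.14\,\|\psi\|^2$.\\

\emph{Step 1: a slide is close to the identity.} Let $\psi$ be a polynomial. The operator $D_b$ shifts the coefficients $c_j$ down by one place. This multiplies the weight of $c_j^2$ by $(j+1)/j^2\le2$ for $j\geq1$, so $\|D_b\psi\|_b\le\sqrt2\,\|\psi\|_b$. Checking on powers of $z-b$ shows that $D_a=\sum_{p\ge0}(a-b)^pD_b^{p+1}$. Hence for $a\in J$,
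\[
\|D_a\psi\|_b\le\frac{\sqrt2}{1-\sqrt2/4}\,\|\psi\|_b\le2.2\,\|\psi\|_b .
\]
Since $(1+2.2\sum\alpha_i)(1+2.2\sum\beta_j)\le(1+2.2/8)^2<1.63$, we obtain
\begin{equation}
\label{near}
\|\cR\psi-\psi\|\le0.63\,\|\psi\| .
\end{equation}

\emph{Step 2: the norm is nearly a variance.} Let $f\in L^2(\Gamma_\mu)$ and $T=\phi*f$. Let $Z$ be standard Gaussian and let $He_j$ be the Hermite polynomials. Then $T^{(j)}(\mu_i)=\E[f(\mu_i+Z)He_j(Z)]$, so Parseval's identity gives $\Var f(\mu_i+Z)=\|T'\|_{\mu_i}^2$. With $I$ uniform on $\{1,\dots,k\}$, the law of total variance gives
\[
\Var_{\Gamma_\mu}(f)=\|T'\|^2+\Var T(\mu_I).
\]
The values $T(\mu_i)$ lie in an interval of length $\frac14\sup_J|T'|$, so the last term is at most $\frac1{64}\sup_J|T'|^2$. Thus
\begin{equation}
\label{var}
\|T'\|^2\le\Var_{\Gamma_\mu}(f)\le1.02\,\|T'\|^2 .
\end{equation}

Let $h=\Gamma_\theta/\Gamma_\mu-1$. Under $\Gamma_\mu$ it has mean $0$ and variance $\chi^2$, and $g=(\phi*h)'$. By \eqref{flow}, $\int T'N=\int fh\,\Gamma_\mu$. Taking $f=h$ here and in \eqref{var} gives
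\begin{equation}
\label{energy}
\int gN=\chi^2,\qquad\|g\|\le\chi .
\end{equation}
Every polynomial $\psi$ equals $(\phi*f)'$ for some polynomial $f$. So Cauchy--Schwarz and \eqref{var} give
\begin{equation}
\label{dual}
\Big|\int\psi N\Big|\le1.01\,\chi\,\|\psi\|\qquad\text{for every polynomial }\psi .
\end{equation}

\emph{Step 3: conclusion.} Polynomials are dense in $L^2(\Gamma_\mu)$, because $\Gamma_\mu$ has exponential moments. Choose polynomials $f_l\to h$ in this space and put $\psi_l=(\phi*f_l)'$. By \eqref{var}, $\|\psi_l-g\|\to0$. By \eqref{point}, $\psi_l\to g$ locally uniformly in the complex plane, and hence $\cR\psi_l\to\cR g$ uniformly on $J$. Apply \eqref{dual} to the polynomial $\cR\psi_l-\psi_l$, use \eqref{near}, and let $l\to\infty$. This gives
\[
\Big|\int(\cR g-g)N\Big|\le1.01\cdot0.63\,\chi\,\|g\|\le\tfrac23\chi^2 .
\]
The lemma now follows from \eqref{energy}.
\end{proof}

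\begin{proof}[Proof of Theorem \ref{line}(a)]
Let $\mu\in J^k$ be stable for $\Gamma_\theta$. Lemmas \ref{flip} and \ref{coercive} give $\chi^2/3\le0$. So $\Gamma_\mu=\Gamma_\theta$, and the sorted lists $\mu$ and $\theta$ are equal. This applies in particular to every local maximum.
\end{proof}

\section{Locating the Critical Points}
To remove the restriction to $J^k$, we show that no coordinate of a critical point can be far from the true means. We use two standard facts about a smooth positive density $q$ on $\R$.

\begin{enumerate}
\item[(F1)] If $(\log q)''\le-1/2$ and $X\sim q$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2}$ for all real $\lambda$. Indeed, every exponential tilt of $q$ has variance at most $2$, by the Brascamp--Lieb inequality \cite{BL}.
\item[(F2)] If $X\sim q$ has finite mean and $(\log q)'(x)=a-x+r(x)$, then $|\Pr(X\le a+z)-\Pr(Z\le z)|\le\E|r(X)|$ for all $z$. Indeed, Stein's equation $\tau'(y)-y\tau(y)=\mathbf 1_{y\le z}-\Pr(Z\le z)$ has a solution with $|\tau|,|\tau'|\le1$ \cite[Lemma 2.3]{CGS}. Integration by parts shows that the difference of the two probabilities is $-\E[\tau(X-a)r(X)]$.
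\end{enumerate}

\begin{lemma}
\label{local}
Suppose $\sum\theta_i=0$ and $s=(\sum\theta_i^2)^{1/2}\le1/200$. Then every critical point $\mu\in\R^k$ of $L$ has $\max_i|\mu_i|\le Cs$.
\end{lemma}

\begin{proof}
Let $\pi_i(x)=\phi(x-\mu_i)/(k\Gamma_\mu(x))$ and $m(x)=\sum_i\mu_i\pi_i(x)$. Define $m_*$ in the same way from $\theta$. Then
\[
\pi_i'=(\mu_i-m)\pi_i,\qquad m'=\sum_i(\mu_i-m)^2\pi_i\ge0,\qquad(\log\Gamma_\theta)'=m_*-x .
\]
Let $\E$ denote expectation under $\Gamma_\theta$. Criticality and integration by parts give
\begin{equation}
\label{stein}
0=\E[\pi_i\cdot(X-\mu_i)]=\E[\pi_i\cdot(m_*-m)] .
\end{equation}
This form of the condition is due to \cite{CSXZ}. Multiplying by $\mu_i$ and summing gives $\E m^2=\E[m\,m_*]$, and hence $\E m^2\le\E m_*^2$.\\

We have $|m_*|\le s$ and $m_*'\le s^2$. Since $\sum\theta_i=0$, we also have
\begin{equation}
\label{mstar}
|m_*(x)|=\frac{\big|\sum_i\theta_i(e^{\theta_ix-\theta_i^2/2}-1)\big|}{\sum_ie^{\theta_ix-\theta_i^2/2}}\le C\,\frac{s^2}{k}\,e^{3|x|}.
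\end{equation}

After a reflection we may assume that $a=\mu_k$ equals $\max_i|\mu_i|$. As $m\le a$, the function $\pi_k$ is nondecreasing. Let $\E_a$ and $\Pr_a$ refer to the density $q$ proportional to $\pi_k\Gamma_\theta$. By \eqref{stein} its mean is $a$, and
\[
(\log q)'=a-x+m_*-m,\qquad(\log q)''\le-1+s^2\le-\tfrac12 .
\]
By (F1), $\E_ae^{3|X|}\le Ce^{3a}$. So by \eqref{mstar}, both $(\E m_*^2)^{1/2}$ and $\E_a|m_*|$ are at most
\[
B=\min\Big\{s,\ C\,\frac{s^2}k\,e^{3a}\Big\}.
\]

The negative part $m^-$ is nonincreasing and $\pi_k$ is nondecreasing, so they have nonpositive covariance. Hence $\E_am^-\le\E m^-\le B$. By \eqref{stein}, $\E_am=\E_am_*\le B$. It follows that $\E_am^+\le2B$ and $\E_a|m_*-m|\le4B\le1/50$. Now (F2) gives $\Pr_a(X\ge a+1)\ge1/8$ and $\Pr_a(X\le a)\ge1/4$. Since $m$ is nondecreasing,
\begin{equation}
\label{mbounds}
m(a+1)\le16B,\qquad m(a)\ge-4B .
\end{equation}

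If $a\le64s$ we are done. Otherwise $m\le16s\le a/4$ on $(-\infty,a+1]$. Since $\pi_k(0)\ge e^{-a^2/2}/k$, for $a\le x\le a+1$ we get
\[
\pi_k(x)=\pi_k(0)\exp\int_0^x(a-m)\ge\frac{e^{a^2/4}}k,\qquad
m'(x)\ge(a-m)^2\pi_k\ge\frac{a^2e^{a^2/4}}{2k}.
\]
Integrating over $[a,a+1]$ and using \eqref{mbounds} gives $a^2e^{a^2/4}\le40kB\le Cs^2e^{3a}$. Since $3a-a^2/4\le9$, we conclude that $a\le Cs$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}(b)]
Translate so that $\bar\theta=0$, and let $J=[-1/8,1/8]$. If $c_0$ is small enough, Lemma \ref{local} places $\theta$ and every critical point $\mu$ in $J^k$. By the proof of (a), a critical point that is not a permutation of $\theta$ is not stable. It satisfies (i), so it violates (ii). Thus $\mu_i=\mu_j$ and $g'(\mu_i)>0$ for some $i\ne j$. By \eqref{deriv}, $(\partial_i-\partial_j)^2L>0$.
\end{proof}

\section{Newton's Identities and the Sample Likelihood}

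\begin{proof}[Proof of Theorem \ref{sample}]
Translate so that $J\subset[-1/8,1/8]$. Let $Q$ be the empirical distribution, and let $F_Q$ and $F$ be the distribution functions of $Q$ and $\Gamma_\theta$. Put
\[
\Delta=\int|F_Q(x)-F(x)|\,e^{2|x|}\,dx .
\]
We have $\E|F_Q-F|\le(F(1-F)/n)^{1/2}$, and $F$ has Gaussian tails uniformly in $\theta$ and $k$. So $\E\Delta\le C/\sqrt n$, and $\Delta\le C\epsilon$ with probability at least $1-\delta$. The rest of the proof is deterministic.\\

Let $\mu$ be a local maximum of $L_Q$ on $J^k$, and put $\zeta=g_Q-g$. We have
\[
\frac{\phi(x-z)}{\Gamma_\mu(x)}=\frac{e^{zx-z^2/2}}{\frac1k\sum_ie^{\mu_ix-\mu_i^2/2}} .
\]
For $|z|=1$, the mixed derivative $\partial_x\partial_z$ of this function has modulus at most $Ce^{2|x|}$. Integration by parts in $x$ therefore gives $|\zeta|\le C\Delta$ on the unit circle.\\

Let $\cR$ and $R_\pm$ be as in the proof of Lemma \ref{flip}, with $R_\pm=1$ if $g_Q\equiv0$. Cauchy's formula for divided differences gives, for $t\in J$,
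\[
\cR\zeta(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{R_+(z)R_-(z)\zeta(z)}{z-t}\,dz .
\]
On the circle, $|R_+R_-|\le2$. For $|z|\ge1$ define
\[
u(z)=\int\frac{N(t)}{z-t}\,dt,\qquad\text{so that}\qquad e^{ku(z)}=\frac{P_\mu(z)}{P_\theta(z)}\quad\text{and}\quad|u(z)|\le1 .
\]
Lemmas \ref{flip} and \ref{coercive} now give
\begin{equation}
\label{noisy}
\frac{\chi^2}3\le\Big|\int(\cR\zeta)N\Big|\le C\Delta\max_{|z|=1}|u(z)| .
\end{equation}
In particular $\chi^2\le C\Delta$.\\

For the remaining bounds we follow \cite{Ar}. By \eqref{flow} and \eqref{dual}, the first $k$ power sums of $\mu$ and $\theta$ differ by at most $C_k\chi$. Newton's identities express the coefficients of $P_\mu$ as polynomials in these power sums. So the coefficients of $P_\mu-P_\theta$ are at most $C_k\chi$ in size, and $|e^{ku}-1|\le C_k\chi$ for $|z|\ge1$.\\

If this last bound is at most $1/2$, then $ku$ is the principal logarithm of $e^{ku}$, because $u(\infty)=0$. In that case $|u|\le2C_k\chi$. Otherwise the same inequality follows from $|u|\le1$. Substituting in \eqref{noisy} gives $\chi\le C_k\Delta$.\\

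Consequently, for some $\rho=C_k\epsilon$,
\[
|P_\mu(\theta_m)|\le\rho,\qquad|P_\mu'(\theta_m)|\ge\cP(\theta_m)-\rho .
\]
Let $r=\min_i|\mu_i-\theta_m|$. The first inequality gives $r^k\le\rho$. From $P_\mu'/P_\mu=\sum_i1/(z-\mu_i)$ we get $r\,|P_\mu'(\theta_m)|\le k\rho$. Since $r\le1$, this gives $r\,\cP(\theta_m)\le(k+1)\rho$, and \eqref{rate} follows.
\end{proof}

\section{Constructing Spurious Maxima}
We return to general $d$ and $\omega$. For a multi-index $\gamma$, let $M_\gamma(\mu)=\sum_i\omega_i\mu_i^\gamma$. Call a configuration $\mu$ \emph{centered} if $\sum\omega_i\mu_i=0$, and call $\sum\omega_i\delta_{\mu_i}$ its \emph{mixing measure}. We shrink the first coordinate and the others at different speeds:
\[
S_t(x,y)=(tx,\ t^{k/2}y),\qquad x\in\R,\ y\in\R^{d-1}.
\]
Then $M_\gamma(S_t\xi)=t^{\deg\gamma}M_\gamma(\xi)$, where $\deg\gamma=\gamma_1+\frac k2(\gamma_2+\dots+\gamma_d)$.

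\begin{lemma}
\label{decoy}
Let $\xi$ and $\xi'$ be centered configurations with different mixing measures, and let $\kappa>0$. Suppose that $\nu=\xi'$ is an isolated solution of the system
\begin{equation}
\label{pinned}
M_\gamma(\nu)=M_\gamma(\xi)\qquad\text{for all $\gamma$ with }\deg\gamma<\kappa .
\end{equation}
Then for all small $t>0$, the likelihood with true means $\theta=S_t\xi$ has a spurious local maximum.
\end{lemma}

\begin{proof}
Put $\KL(\mu)=L(\theta)-L(\mu)$. We use two standard comparisons between this divergence and the moments; see \cite{WY,KB}. Assume that all means lie in the unit ball.\\

First, $M_\gamma(\mu)=\int He_\gamma\,\Gamma_\mu$, and $\int(\sqrt{\Gamma_\mu}-\sqrt{\Gamma_\theta})^2\le\KL(\mu)$. By Cauchy--Schwarz,
\begin{equation}
\label{lower}
\big(M_\gamma(\mu)-M_\gamma(\theta)\big)^2\le2\KL(\mu)\int He_\gamma^2\,(\Gamma_\mu+\Gamma_\theta)\le C_\gamma\KL(\mu).
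\end{equation}
Second, if $\mu$ is centered, then Jensen's inequality gives $\Gamma_\mu\ge e^{-1/2}\phi$. Expanding in Hermite polynomials,
\begin{equation}
\label{upper}
\KL(\mu)\le\chi^2\le e^{1/2}\sum_\gamma\frac{\big(M_\gamma(\mu)-M_\gamma(\theta)\big)^2}{\gamma!}.
\end{equation}

The system \eqref{pinned} is finite. Let $\kappa_0<\kappa$ be the largest degree in it. Let $K$ be a closed ball about $\xi'$ that contains no other solution. By compactness, at each point of $\partial K$ some equation of \eqref{pinned} fails by at least a fixed amount. So \eqref{lower} gives $\KL(S_t\nu)\ge c\,t^{2\kappa_0}$ on $\partial K$, with $c>0$ independent of $t$. On the other hand, \eqref{upper} gives $\KL(S_t\xi')=O(t^{2\kappa})$.\\

For small $t$, the minimum of $\KL(S_t\nu)$ over $K$ is therefore attained at an interior point $\nu$, and $S_t\nu$ is a local maximum of $L$. If it were not spurious, $\nu$ would have the same mixing measure as $\xi$. It would then solve \eqref{pinned}, so $\nu=\xi'$, a contradiction.
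\end{proof}

\begin{lemma}
\label{unequal}
If the weights are not all equal, the model is not benign at low SNR.
\end{lemma}

\begin{proof}
Say $\omega_1\ne\omega_2$. On the first coordinate axis, place the means at $x-\omega_2\tau$, $x+\omega_1\tau$, $x_3,\dots,x_k$. The $j$-th moment is
\[
(\omega_1+\omega_2)x^j+\lambda\,j(j-1)x^{j-2}\tau^2+\tau^3r_j(x,\tau)+\sum_{i\ge3}\omega_ix_i^j,
\]
where $\lambda=\omega_1\omega_2(\omega_1+\omega_2)/2$ and $r_j$ is a polynomial. Replace $\tau^2$ by $s$ in the second term, and $\tau$ by $\pm|s|^{1/2}$ in the third. Taking $j=1,\dots,k$ gives two $C^1$ maps $\Phi_\pm:\R^k\to\R^k$ of the variables $(x,s,x_3,\dots,x_k)$. For $s>0$ they list the moments of the configurations with $\tau=\pm\sqrt s$.\\

At $v_0=(0,0,3,\dots,k)$ the two maps have the same value and the same derivative. This derivative is invertible. Indeed, a linear relation among its rows would give a nonzero polynomial of degree less than $k$ with a double zero at $0$ and zeros at $3,\dots,k$.\\

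Take $v=(0,s,3,\dots,k)$ with $s>0$ small. The inverse function theorem gives $v'=v+o(s)$ with $\Phi_-(v')=\Phi_+(v)$. The second coordinate of $v'$ is then positive. We obtain configurations $\xi$ and $\xi'$, each with distinct points, whose first $k$ moments agree. Their mixing measures differ, because the weights $\omega_1$ and $\omega_2$ appear near $0$ in opposite orders. A common translation centers both.\\

Apply Lemma \ref{decoy} with $\kappa=k+\frac12$. Moments that involve the other coordinates vanish for both configurations, so $\xi'$ solves \eqref{pinned}. The squares of those coordinates have degree $k$, so every solution lies on the first axis. There $\xi'$ is isolated, since the Jacobian of the first $k$ moments is a nonzero multiple of a Vandermonde determinant.
\end{proof}

\begin{lemma}
\label{plane}
If the weights are equal, $k\ge3$ and $d\ge2$, the model is not benign at low SNR.
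\end{lemma}

\begin{proof}
Choose distinct real numbers $x_1,\dots,x_k$ with sum $0$. Let $P(z)=\prod_m(z-x_m)$ and put
\[
y_m=\frac1{P'(x_m)}=\pm\frac1{\cP(x_m)} .
\]
By Lagrange interpolation,
\begin{equation}
\label{lagr}
\sum_mx_m^p\,y_m=0\qquad(0\le p\le k-2).
\end{equation}
This linear system has rank $k-1$, so its only solutions are the multiples of $y$. Let $\xi_m=(x_m,y_m,0,\dots,0)$, and let $\xi_m'=(x_m,-y_m,0,\dots,0)$ be the mirror image. Both configurations are centered, and their mixing measures differ.\\

Take $\kappa=\frac{3k}2-1$. Since $k\ge3$, we have $\kappa>k$. A moment can distinguish $\xi$ from $\xi'$ only if $\gamma_2$ is odd. If $\gamma_2=1$, then \eqref{lagr} requires $\gamma_1\ge k-1$, so $\deg\gamma\ge\kappa$. If $\gamma_2\ge3$, then $\deg\gamma\ge3k/2>\kappa$. Hence $\xi'$ solves \eqref{pinned}.\\

Consider a solution close to $\xi'$. The first $k$ power sums force its first coordinates to be $x_1,\dots,x_k$. The moments in \eqref{lagr} have degree less than $\kappa$, so they force its second coordinates to be a multiple of $y$. Finally, the squares of coordinates $2,\dots,d$ have degree $k$. They force this multiple to be $-1$ and the remaining coordinates to vanish. So $\xi'$ is isolated, and Lemma \ref{decoy} applies.
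\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Lemmas \ref{unequal} and \ref{plane} show that the conditions are necessary. For equal weights and $d=1$, Theorem \ref{line}(b) shows that $\eta=(c_0/k)^{1/2}$ works.\\

The case of two equal weights is known \cite{XHM,DTZ}, and it also follows from the case $d=1$. Translate so that $\theta_1+\theta_2=0$. By \cite[Corollary 2]{CSXZ}, at a critical point of an equal-weight model every mean lies in the linear span of the true means. Here that span lies in a line. On this line $L$ equals the one-dimensional likelihood plus a constant, so Theorem \ref{line}(b) applies.
\end{proof}

\textbf{Leaving a wrong critical point.} In the setting of Theorem \ref{line}(b), suppose a climbing method has stopped at a critical point. If the fitted means are distinct, they are the true means. Otherwise, evaluate $g'$ at each repeated mean. If one of these values is positive, pulling two copies of that mean slightly apart increases the likelihood. If none is positive, the point is stable, and again the fitted means are the true ones.

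\appendix
\section{Appendix}
\subsection{A Straight Row and a Bent One}
Take three equal weights in the plane and a small $t>0$, and compare two sets of true means.\\

\textbf{Mixture A:} the means are $(-t,0)$, $(0,0)$, $(t,0)$.\\

\textbf{Mixture B:} the means are $(-t,\frac12t^{3/2})$, $(0,-t^{3/2})$, $(t,\frac12t^{3/2})$.\\

Every gap in B is at least as large as the corresponding gap in A, so one might expect B to be no harder to fit. Yet A has no spurious maximum. Its critical points lie on the horizontal axis by \cite[Corollary 2]{CSXZ}, and Theorem \ref{line}(b) applies there. Mixture B is the construction of Lemma \ref{plane} for $P(z)=z^3-z$, so it has a spurious maximum near its mirror image.\\

The reason is visible in the moments. The mirror image has the correct mean and covariance. Its first error is in the moment $x^2y$ and has size $t^{7/2}$, so it loses only $O(t^7)$ in likelihood. Straightening the row, in order to bend it the other way, makes an error of size $t^3$ in the vertical variance and loses at least a constant times $t^6$. A climbing method does not cross this barrier.

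\end{document}
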